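# Classical Training from Ground State Shadows in Convex Gapped Families

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A learning protocol can need a quantum computer for training, for inference, or for both. For local ground state properties of lattice Hamiltonians with a constant gap, predicted to constant accuracy, it needs one for neither [1–3]. Bandyopadhyay, Molteni, McMahon and Dunjko [4] recently considered inverse poly-logarithmic gaps. Their learner receives classical shadows, or expectation values, of ground states of a Hamiltonian with $d$ unknown couplings. They give a quantum algorithm for $d\in O(\log n/\log\log n)$ and argue for a quantum advantage in both stages. The argument for the training stage, however, uses one scalar label per input. This raises the question: does training need a quantum computer when the data are classical shadows?

In this work we show that it does not, provided that the lattice dimension is fixed and the gap is at least $\Delta$ throughout a bounded convex set of couplings. Ref. [4] assumes a gap for all values of the couplings. We give a classical algorithm that handles up to $\Theta(n)$ unknown couplings of known local terms. It uses $\mathrm{poly}(s,1/\Delta,1/\epsilon)\log n$ randomised Pauli measurement records and time nearly linear in $n$. The Hamiltonian it returns reproduces every $s$-qubit marginal of the true ground state to error $\epsilon$, on average over new inputs. Consequently, for inverse polynomial gaps there is no super-polynomial advantage in identifying the couplings of such a family from shadows. We also show that a single level crossing in the parameter set restores a training advantage, unless BPP = BQP.

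The distinction between identifying and evaluating a quantum model is studied in Ref. [5], and classical training is known to suffice for learning dynamics when short-time data are available [6]. For eigenstates, the closest algorithms are the correlation matrix method [7] and the commutator method of Bairey, Arad and Lindner [8]. Their guarantees depend on a reconstruction gap, the smallest non-trivial singular value of a constraint matrix, which can vanish even when the spectral gap is constant. Recovering the normalised couplings of a gapped chain is also reported to require $\Omega(n)$ copies [9]. Ground states in a uniformly gapped box can be learnt by searching a covering net [10], but the net has size exponential in $d$. The efficient algorithms for Gibbs states [11–13] have costs exponential in the inverse temperature. To our knowledge, ours is the first guarantee for general convex gapped families with logarithmic sample complexity, efficient classical processing and no identifiability assumption.

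The algorithm imposes the commutator constraints of Ref. [8] on test operators that have constant weight but may be spread over a large ball. The new ingredient is a local rigidity theorem. If a candidate Hamiltonian passes these tests around a region, and its linear interpolation with the true Hamiltonian is gapped, then the two ground states nearly agree on that region. The couplings themselves may be far apart.

## II. PROBLEM STATEMENT

Let $\Lambda\subset\mathbb Z^D$ be a set of $n$ qubits with the sup-distance $|i-j|$, and let $\Lambda_r(j)$ be the ball of radius $r$ about $j$. A *snapshot* of a state is the record of measuring each qubit of one copy in an independent, uniformly random Pauli basis [14].

**Problem 1** (Training in a convex gapped family). *Let $\mathcal K\subseteq[-1,1]^d$ be compact and convex, and consider the known family*

$$H(x,\beta)=\sum_j h_j(x)+\sum_{k=1}^d\beta_kP_k,\qquad x\in\mathcal X,\ \beta\in\mathcal K.\tag{1}$$

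*Each $h_j(x)$ and $P_k$ is Hermitian, has norm at most one, and is supported within distance $r_0$ of an assigned site. At most $q$ terms are assigned to any site. Every $H(x,\beta)$ has a unique ground state and gap at least $\Delta\in(0,1]$. Write $\rho_S(x,\beta)$ for the marginal of this state on $S\subseteq\Lambda$.*

*The learner receives $N$ independent inputs from an unknown distribution $\mathcal D$. Each comes with two snapshots of the ground state of $H(x,\alpha)$, where $\alpha\in\mathcal K$ is fixed and unknown. The task is to find $\hat\alpha\in\mathcal K$ such that*

$$\mathbb E_{x\sim\mathcal D}\,\|\rho_S(x,\hat\alpha)-\rho_S(x,\alpha)\|_1\le\epsilon\quad\text{for every }S\text{ with }|S|\le s.\tag{2}$$

Throughout, $C\geq1$ and implicit constants depend only on $D,r_0,q$ and may change from line to line.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$ and $M=(2s\log(2/\epsilon)/\Delta)^C$. A classical algorithm solves Problem 1 with probability at least $1-\delta$ from*

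$$N=\lceil M\epsilon^{-8}\log(n/\delta)\rceil$$

*examples. It uses $O(nMN)$ arithmetic operations and $O(N)$ linear optimisations over $\mathcal K$, each of which costs $O(n)$ when $\mathcal K$ is a box. If $\mathcal X$ contains a single input, $\epsilon^{-8}$ can be replaced by $\epsilon^{-4}$.*

Problem 1 differs from the shadow problem of Ref. [4] in a few ways. We bound the couplings, but need neither a Pauli spectrum for the $P_k$ nor a path to a reference state. We also ask for the right ground states, since the data need not determine $\alpha$; Section IV treats the case in which they do. As in Ref. [4], and unlike Refs. [1–3], the terms of the Hamiltonian are given to the learner.

For $s,1/\Delta,1/\epsilon\in\mathrm{polylog}(n)$, training takes poly-logarithmically many examples and $n\,\mathrm{polylog}(n)$ time. Taking $s=n$ gives the entire ground state at polynomial cost. Inference is unchanged: when a suitable gapped path is known, a quantum computer prepares the ground state of $H(x,\hat\alpha)$ adiabatically and measures it.

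The gap promise does not restrict us to weak perturbations. For example, take the open chain $\frac\Delta2\sum_j(-1)^jZ_j+\frac12\sum_j\beta_j(X_jX_{j+1}+Y_jY_{j+1})$. It has gap at least $\Delta$ for all $\beta$, because its free-fermion mass and hopping matrices anticommute.

We have not optimised the exponents, and $C$ is large. The factor $\log n$ is necessary. For $\sum_j(-X_j+\alpha_jZ_j)$ with uniformly random $\alpha_j=\pm1$, condition (2) determines every sign. A qubit that is never measured in the $Z$ basis reveals nothing about its sign. The success probability is therefore at most $(1-\frac12(2/3)^{2N})^n$.

## III. CLASSICAL LEARNING ALGORITHM

Let $H$ be the true Hamiltonian, $\psi$ its ground state and $H+V$ a candidate. Write $\langle A\rangle=\langle\psi|A|\psi\rangle$. Since $\langle[H,A]\rangle=0$, the learner can estimate $\langle[V,A]\rangle=\langle[H+V,A]\rangle$ without knowing $V$. The sum rule

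$$\langle[V,[H,V]]\rangle\ge2\Delta\,\mathrm{Var}_\psi(V)$$

shows that such tests force $\psi$ to be nearly an eigenvector of the candidate. However, its left side adds up the errors of order $n$ tests. To use only $\log n$ examples we need a local statement. Set $b=3(6r_0+1)^D$.

**Theorem 2** (Local rigidity). *Let $H=\sum_jh_j$ and $V=\sum_jv_j$, where $h_j,v_j$ are Hermitian, are supported in $\Lambda_{r_0}(j)$ and have norm at most $2q$. Suppose that $H_t=H+tV$ has a unique ground state $\psi_t$ and gap at least $\Delta\in(0,1]$ for all $t\in[0,1]$, and put $\psi=\psi_0$. For $\epsilon\in(0,1/2]$ and $R\ge(2s\log(2/\epsilon)/\Delta)^C$, define*

$$\eta_j=\max\big\{|\langle[V,A]\rangle|:\ A\text{ a Pauli string of weight at most }b\text{ supported in }\Lambda_R(j)\big\}.$$

*Then for $1\le|S|\le s$, the marginals $\rho_S^{(t)}$ of $\psi_t$ satisfy*

$$\|\rho^{(1)}_S-\rho^{(0)}_S\|_1\le R\Big(\sum_je^{-\operatorname{dist}(j,S)/R}\,\eta_j\Big)^{1/2}+\frac\epsilon2.\tag{3}$$

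Subsection A collects locality estimates. Subsection B shows that the few-body tests control $\langle[V,A]\rangle$ for every operator $A$ concentrated near $S$, whatever its weight. Subsection C shows that the change in an observable between $\psi_0$ and $\psi_1$ is exactly one such commutator. Subsection D gives the algorithm.

### A. Locality estimates

The estimates here are versions of the Lieb–Robinson bound [15], exponential clustering [16] and quasi-adiabatic filtering [17, 18]. We include proofs because we need polynomial dependence on $1/\Delta$.

Let $\Gamma$ denote any number with $1\le\Gamma\le(2s/\Delta)^C$. A *tail* is a function

$$\phi(r)=\Gamma\exp(-r^\theta/\Gamma),$$

where $\theta\in(0,1]$ depends only on $D,r_0,q$. Both $\Gamma$ and $\phi$ may change from line to line. They never depend on $n$, on the sites involved, or on the lengths $\ell,L,R$ used below. A tail remains bounded by a tail if we multiply it by a fixed polynomial in $\Gamma$ and $r$, take its square root, replace $r$ by $r/C$ or $r^{1/C}$, or sum it over distances beyond $r$.

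Define $\partial_jA=\max_{\sigma\in\{X,Y,Z\}}\|[A,\sigma_j]\|$. For a set $Y$ with $1\le|Y|\le2s$, call $A$ *localised at $Y$* if

$$\|A\|\le\Gamma,\qquad\partial_jA\le\phi(\operatorname{dist}(j,Y))\quad\text{for all }j.$$

This property is preserved by adjoints, and by sums and products of a bounded number of operators.

Averaging $A$ over Pauli conjugations at site $j$ removes $j$ from its support and changes it by at most $\partial_jA$. This has two consequences. First, $\|[A,B]\|\le2\|B\|\sum_{j\in\operatorname{supp}B}\partial_jA$. Second, an operator $B$ localised at a site $i$ is a telescoping sum $\sum_{r\ge0}B_r$, with $B_r$ supported in $\Lambda_r(i)$ and $\|B_r\|\le\phi(r)$. Hence, for such $B$ and arbitrary $A$,

$$\|[A,B]\|\le\sum_j\phi(|i-j|)\,\partial_jA.\tag{4}$$

If $A$ is localised at $Y$, the right side is at most $\phi(\operatorname{dist}(i,Y))$.

**Lemma 1.** *Let $A$ be localised at $Y$, and let $T=\sum_iT_i$ with each $T_i$ localised at $i$.*

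*(a) The commutator $[T,A]$ is localised at $Y$.*

*(b) Let $T(u)$ be a continuous Hermitian family of such sums, with uniform bounds. The solution of $\dot A(u)=\mathrm i[T(u),A(u)]$, $A(0)=A$, is localised at $Y$ with $\Gamma$ replaced by $\Gamma(1+|u|)$.*

*(c) Let $A_u$ be localised at $Y$ with $\Gamma$ replaced by $\Gamma(1+|u|)^C$. If $\int_{|u|\ge r}|f(u)|\,du\le\phi(r)$ for all $r\ge0$, then $\int f(u)A_u\,du$ is localised at $Y$.*

*Proof.* Write $r_j=\operatorname{dist}(j,Y)$.

(a) The norm bound follows by summing (4) over $i$. Now fix $j$. The terms with $\operatorname{dist}(i,Y)>r_j/2$ have total norm at most $\phi(r_j)$. There are at most $2s(r_j+1)^D$ other terms. Each has $|i-j|\ge r_j/2$, so

$$\partial_j[T_i,A]\le2\|A\|\,\partial_jT_i+2\|T_i\|\,\partial_jA\le\phi(r_j).$$

(b) By reversing time we may take $u\ge0$. The Jacobi identity gives

$$\tfrac{d}{du}[A,\sigma_j]=\mathrm i[T,[A,\sigma_j]]-\mathrm i[A,[T,\sigma_j]].$$

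The first term generates an isometry, and $[T,\sigma_j]$ is localised at $j$ by (a). Thus (4) gives a tail $\phi_1$ with

$$\partial_jA(u)\le\partial_jA(0)+\int_0^u\sum_i\phi_1(|i-j|)\,\partial_iA(u')\,du'.$$

Let $m(u)=\max_je^{r_j^\theta/\Gamma_1}\partial_jA(u)$. Choose $\theta$ and $1/\Gamma_1$ small enough, within our conventions, that $m(0)$ and $\sum_i\phi_1(|i-j|)e^{|i-j|^\theta/\Gamma_1}$ are at most $\Gamma$. Subadditivity of $r^\theta$ and Grönwall's inequality give $m(u)\le\Gamma e^{\Gamma u}$. Since also $\partial_jA(u)\le2\|A\|$,

$$\partial_jA(u)\le\Gamma\min\{1,e^{\Gamma u-r_j^\theta/\Gamma}\}.$$

The claim follows from $\min\{1,y\}\le y^{1/(\Gamma(1+u))}$.

(c) We have $\int_{|u|\ge r}(1+|u|)^C|f(u)|\,du\le\phi(r)$, which bounds the norm. To bound $\partial_j$, split the integral at $|u|=r_j^{\theta/(2C)}$. Use the decay of $\partial_jA_u$ for smaller $|u|$, and the norm of $A_u$ for larger $|u|$. ∎

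Write $\bar A=A-\langle A\rangle$, and shift $H$ by a constant so that $H=\sum_j\bar h_j$ and $H\psi=0$. Let $G$ equal $H^{-1}$ on $\psi^\perp$ and zero on $\psi$.

**Lemma 2.** *There is a function $f_\Delta$, depending only on $\Delta$ and satisfying the hypothesis of Lemma 1(c), such that the map*

$$\mathcal G(A)=\int f_\Delta(u)\,e^{\mathrm iHu}Ae^{-\mathrm iHu}\,du$$

*preserves localisation and satisfies $\mathcal G(A)\psi=GA\psi$ and $\mathcal G(A)^\dagger\psi=0$.*

*Proof.* Take a smooth step $\chi$ that vanishes below $1/2$, equals one above $1$, and obeys $|\chi^{(m)}|\le C^{m+1}(m!)^2$. The usual construction from $e^{-1/\omega}$ has this property. The function $F(\omega)=\chi(\omega)/\omega$ lies in $L^2$, and $\|F^{(m)}\|_1\le C^{m+1}(m!)^2$ for $m\ge1$.

The inverse Fourier transform $f$ of $F$ therefore lies in $L^2$ and obeys $|f(u)|\le C^{m+1}(m!)^2|u|^{-m}$. Optimising over $m$ gives $|f(u)|\le Ce^{-\sqrt{|u|}/C}$ for $|u|\ge1$. In particular $f$ is integrable.

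Set $f_\Delta(u)=f(\Delta u)$, so that $\int f_\Delta(u)e^{\mathrm i\omega u}du=\chi(\omega/\Delta)/\omega$. This equals $1/\omega$ for $\omega\ge\Delta$ and zero for $\omega\le0$, which proves both identities in an eigenbasis of $H$. Localisation follows from Lemma 1(b) and (c). ∎

For $B$ localised at $i$, the operator $B^+=\mathcal G([H,B])$ is localised at $i$ and satisfies $B^+\psi=\bar B\psi$ and $(B^+)^\dagger\psi=0$. Hence $\langle A\bar B\rangle=\langle[A,B^+]\rangle$, and for $A$ localised at $Y$ we obtain

$$|\langle A\bar B\rangle|\le\phi(\operatorname{dist}(i,Y)).\tag{5}$$

Likewise, if $A_1,A_2,A_3$ are localised at sites $i,j,k$, then

$$|\langle\bar A_1\bar A_2\bar A_3\rangle|\le\phi(\operatorname{diam}\{i,j,k\}).\tag{6}$$

Indeed, one of the three sites is at least half the diameter away from both others. Commute its operator to the right using (4), and apply (5).

Finally, following the idea of Refs. [19, 20], define $\tilde h_i=\bar h_i-h_i^+-(h_i^+)^\dagger$. This operator is Hermitian and localised at $i$. Since $\sum_ih_i^+=\mathcal G([H,H])=0$,

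$$\tilde h_i\psi=0,\qquad\sum_i\tilde h_i=H.\tag{7}$$

### B. Few-body stationarity tests

This subsection uses only the gap of $H$. The failure of $\psi$ to be an eigenvector of $V$ is measured by the vector

$$\xi=W\psi,\qquad W=\mathrm i[V,H]=\sum_kw_k,\qquad w_k=\mathrm i[V,h_k].$$

Each $w_k$ is Hermitian, has norm at most $C$ and is supported in $\Lambda_{3r_0}(k)$. Also $\langle W\rangle=0$, so $W=\sum_k\bar w_k$ and $\xi\perp\psi$. Since $\xi=-\mathrm iHV\psi$,

$$\bar V\psi=\mathrm iG\xi.\tag{8}$$

We first show that the tests determine the energy density of $\xi$. This step needs test operators made of three separate local pieces, which explains our choice of $b$.

**Lemma 3.** *If $\ell\ge1$ and $R\ge2\ell+3r_0$, then $|\langle\xi|\bar h_j|\xi\rangle|\le C\ell^{2D}\eta_j+\phi(\ell)$ for every $j$.*

*Proof.* Expand $\langle\xi|\bar h_j|\xi\rangle=\sum_{k,m}\langle\bar w_k\bar h_j\bar w_m\rangle$. By (6), restricting the sum to $|k-j|\le\ell$ and $|m-j|\le2\ell$ changes it by at most $\phi(\ell)$. Put

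$$A=\sum_{|k-j|\le\ell}\bar w_k\bar h_j,\qquad H'=\sum_{|m-j|\le2\ell}\bar h_m.$$

The restricted sum equals

$$\mathrm i\langle\bar A\,[V,H']\rangle=\mathrm i\langle[V,\bar AH']\rangle-\mathrm i\langle[V,A]\,H'\rangle.$$

The operator $\bar AH'$ is a sum of $O(\ell^{2D})$ operators of bounded norm, each acting on at most $b$ qubits of $\Lambda_R(j)$. Expanding them in Pauli strings bounds the first term by $C\ell^{2D}\eta_j$.

For the second term, $H\psi=0$ gives $H'\psi=-\sum_{|m-j|>2\ell}\bar h_m\psi$. Each $[V,\bar w_k\bar h_j]$ is localised at $\{j,k\}$, and this set is at distance at least $|m-j|/2$ from every such $m$. By (5), the second term is at most $\phi(\ell)$. ∎

An energy density can take either sign, so its smallness does not immediately make $\xi$ locally small. We obtain this conclusion by an exponentially weighted energy estimate, in the manner of Agmon's estimates for Schrödinger operators [21]. The key point is that the errors caused by the varying weight are quadratic in the local pieces of $\xi$, so they can be absorbed.

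**Lemma 4.** *Let $\ell\ge1$ and $R\ge2\ell+3r_0$. There is a length $L=\Gamma\ell^{3D+1}$ such that every $A$ localised at $S$ satisfies*

$$|\langle[V,A]\rangle|\le\Gamma\ell^{3D}\sqrt{\mathcal E}+\phi(\ell),\qquad\mathcal E=\sum_je^{-\operatorname{dist}(j,S)/L}\eta_j.$$

*Proof.* Define

$$\xi_i=G\tilde h_i\xi,\qquad\zeta_i=\tilde h_iG\xi_i,\qquad a_i=\|\xi_i\|.$$

By (7) and the definitions,

$$\sum_i\xi_i=\xi,\qquad\langle\zeta_i|\xi\rangle=a_i^2,\qquad\|\zeta_i\|\le\Gamma a_i.\tag{9}$$

Moreover $\xi_i=B_i\psi$ with $B_i=\mathcal G([\tilde h_i,W])$, and $\zeta_i=\tilde h_i\mathcal G(B_i)\psi$. Both operators are localised at $i$ and have zero expectation. Thus (5) applies to the inner products of these vectors, and (6) applies to $\langle\xi_i|\bar h_j|\xi_k\rangle$.

For a length $L\ge\ell$ to be chosen, set

$$g_i=e^{-\operatorname{dist}(i,S)/(2L)},\qquad\xi_g=\sum_ig_i\xi_i,\qquad\zeta_g=\sum_ig_i\zeta_i,\qquad Q=\sum_ig_i^2a_i^2.$$

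Note that $g_i\le1$ and $\sum_ig_i\le\Gamma L^D$. We bound $\|\xi_g\|^2$ in terms of $Q$, and then $Q$ in terms of $\|\xi_g\|^2$.

First,

$$\langle\xi_g|H|\xi_g\rangle-\sum_jg_j^2\langle\xi|\bar h_j|\xi\rangle=\sum_{i,j,k}(g_ig_k-g_j^2)\langle\xi_i|\bar h_j|\xi_k\rangle.$$

For triples of diameter at most $\ell$, we have $|g_ig_k-g_j^2|\le2(\ell/L)g_ig_k$ and $|\langle\xi_i|\bar h_j|\xi_k\rangle|\le Ca_ia_k$. These triples contribute at most $C\ell^{2D+1}Q/L$. For the others, $|g_ig_k-g_j^2|\le g_i+g_j$, so by (6) they contribute at most $L^D\phi(\ell)$. Since $\xi_g\perp\psi$, the gap and Lemma 3 give

$$\Delta\|\xi_g\|^2\le C\ell^{2D}\mathcal E+C\ell^{2D+1}Q/L+L^D\phi(\ell).\tag{10}$$

Next, (9) gives

$$Q-\langle\zeta_g|\xi_g\rangle=\sum_{i,k}g_i(g_i-g_k)\langle\zeta_i|\xi_k\rangle.$$

Split this sum, and the expansion of $\|\zeta_g\|^2$, at $|i-k|=\ell$. For nearby pairs, the inner products are at most $\Gamma a_ia_k$ and $|g_i-g_k|\le(\ell/L)g_k$. For distant pairs use (5). This yields

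$$|Q-\langle\zeta_g|\xi_g\rangle|\le\Gamma\ell^{D+1}Q/L+L^D\phi(\ell),\qquad\|\zeta_g\|^2\le\Gamma_0\ell^DQ+L^D\phi(\ell).\tag{11}$$

Now use $|\langle\zeta_g|\xi_g\rangle|\le\|\zeta_g\|^2/(4\Gamma_0\ell^D)+\Gamma_0\ell^D\|\xi_g\|^2$. Together with (10) and (11), this gives

$$Q\le\Big(\frac14+\frac{\Gamma_1\ell^{3D+1}}L\Big)Q+\Gamma\ell^{3D}\mathcal E+L^D\phi(\ell).$$

Here $\Gamma_0$ and $\Gamma_1$ are particular values of $\Gamma$, independent of $\ell$ and $L$. Choose $L=4\Gamma_1\ell^{3D+1}$. Then $L^D\phi(\ell)$ is bounded by a tail, and

$$Q\le\Gamma\ell^{3D}\mathcal E+\phi(\ell).\tag{12}$$

Finally, (8) gives $\langle A\bar V\rangle=\mathrm i\sum_i\langle\psi|AG|\xi_i\rangle$. At most $\Gamma\ell^D$ sites have $\operatorname{dist}(i,S)\le\ell$. For these $g_i\ge1/2$, so each contributes at most $\|A\|a_i/\Delta\le\Gamma\sqrt Q$. The remaining terms equal $\mathrm i\langle A\,\mathcal G(B_i)\rangle$, and since $\langle\mathcal G(B_i)\rangle=0$, (5) bounds their sum by $\phi(\ell)$. The same estimates hold for $A^\dagger$. Therefore $|\langle[V,A]\rangle|\le\Gamma\ell^D\sqrt Q+\phi(\ell)$, and (12) completes the proof. ∎

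### C. From stationarity to ground states

Lemma 4 says that $\psi$ is locally almost stationary under the candidate Hamiltonian. To conclude that it is locally almost the ground state, we use the gap along the interpolation. The following exact identity keeps the loss polynomial in $1/\Delta$.

**Lemma 5.** *For every $O$ supported on $S$ with $\|O\|\le1$, there is an operator $A$ localised at $S$ such that*

$$\langle\psi_1|O|\psi_1\rangle-\langle O\rangle=\langle[V,A]\rangle.$$

*Proof.* Let $\tau^t_u(B)=e^{\mathrm iH_tu}Be^{-\mathrm iH_tu}$, and let $G_t,\mathcal G_t$ be the maps of Subsection A for $H_t$. Define the quasi-adiabatic generator

$$T_t=\mathcal G_t(V)-\mathcal G_t(V)^\dagger=2\mathrm i\int\operatorname{Im}f_\Delta(u)\,\tau_u^t(V)\,du.$$

It is anti-Hermitian, continuous in $t$, and a sum of terms localised at the individual sites. With a suitable choice of phase, first-order perturbation theory gives $\dot\psi_t=-G_tV\psi_t=-T_t\psi_t$.

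Let $O_t$ solve $\dot O_t=-[T_t,O_t]$ with $O_1=O$. By Lemma 1(b), $O_t$ is localised at $S$. The expectation $\langle\psi_t|O_t|\psi_t\rangle$ is constant in $t$. Recalling that $\langle\cdot\rangle$ always refers to $\psi_0$, we get

$$\langle\psi_1|O|\psi_1\rangle-\langle O\rangle=\langle O_0-O_1\rangle=\int_0^1\langle[T_t,O_t]\rangle\,dt.\tag{13}$$

Because $\langle[H,\cdot\,]\rangle=0$, every operator $B$ satisfies

$$\tfrac d{du}\langle\tau^t_u(B)\rangle=\mathrm i\langle[H_t,\tau_u^t(B)]\rangle=\mathrm it\,\langle[V,\tau_u^t(B)]\rangle.$$

Integrate this with $B=B_{t,u}=[V,\tau^t_{-u}(O_t)]$ held fixed. Since $\tau_u^t(B_{t,u})=[\tau_u^t(V),O_t]$, the result is

$$\langle[\tau_u^t(V),O_t]\rangle=\langle[V,A_{t,u}]\rangle,\qquad A_{t,u}=\tau^t_{-u}(O_t)+\mathrm it\int_0^u\tau^t_{u'}(B_{t,u})\,du'.$$

By (13), the claimed identity holds with

$$A=2\mathrm i\int_0^1dt\int du\,\operatorname{Im}f_\Delta(u)\,A_{t,u}.$$

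Lemma 1 does not use the gap, so we may apply (a) and (b) with $\Delta/(1+|u|)$ in place of $\Delta$. They show that $A_{t,u}$ is localised at $S$ with $\Gamma$ replaced by $\Gamma(1+|u|)^C$. By (c), $A$ is localised at $S$. ∎

*Proof of Theorem 2.* Apply Lemma 4 to the operator from Lemma 5, and maximise over $O$. This bounds the left side of (3) by $\Gamma\ell^{3D}\sqrt{\mathcal E}+\phi(\ell)$. Choose $\ell\le(2s\log(2/\epsilon)/\Delta)^C$ with $\phi(\ell)\le\epsilon/2$. If the constant in the theorem is large enough, $R$ is at least each of $2\ell+3r_0$, $L$ and $\Gamma\ell^{3D}$. This gives (3). ∎

### D. Linear programming

*Proof of Theorem 1.* Take the least integer $R$ allowed by Theorem 2. Let $\mathcal A$ be the set of Pauli strings of weight at most $b$ supported in some ball $\Lambda_R(j)$. Each ball contains at most $R^C$ of them, so $|\mathcal A|\le nR^C$. Writing $\langle\cdot\rangle_x$ for expectation in the ground state of $H(x,\alpha)$, define

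$$r_A(x,\beta)=\langle\mathrm i[H(x,\beta),A]\rangle_x=c_{A,0}(x)+\sum_{k\in I_A}\beta_kc_{A,k}(x).$$

Here $I_A$ indexes the $O(1)$ operators $P_k$ that overlap $A$. Note that $r_A(x,\alpha)=0$. Each $c_{A,k}(x)$, including $c_{A,0}(x)$, is the expectation of a known observable of bounded norm on $O(1)$ qubits. One snapshot therefore gives an unbiased estimate of it, bounded by a constant and computable in constant time [14].

For $A\in\mathcal A$ and $k\in I_A$, consider the affine function

$$F_{A,k}(\beta)=\mathbb E_x\big[c_{A,k}(x)\,r_A(x,\beta)\big].$$

Its $O(1)$ coefficients have the form $\mathbb E_x[c_{A,k}(x)c_{A,l}(x)]$. Given a tolerance $\nu$, the algorithm has two steps.

1. Estimate each coefficient by averaging, over the examples, the product of the first snapshot's estimate of $c_{A,k}$ and the second snapshot's estimate of $c_{A,l}$. Call the resulting functions $\hat F_{A,k}$.
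2. Return $\hat\alpha\in\mathcal K$ minimising $\max_{A,k}|\hat F_{A,k}(\hat\alpha)|$ to within $\nu$.

The two snapshots are independent given $x$, so the products are unbiased. Take $N\ge C\nu^{-2}\log(|\mathcal A|/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat F_{A,k}-F_{A,k}|\le\nu$ throughout $\mathcal K$, for all $A$ and $k$. Assume this event.

Since $F_{A,k}(\alpha)=0$, the output satisfies $|F_{A,k}(\hat\alpha)|\le3\nu$. Since $r_A(x,\hat\alpha)=\sum_{k\in I_A}(\hat\alpha_k-\alpha_k)c_{A,k}(x)$, it follows that

$$\mathbb E_x\,r_A(x,\hat\alpha)^2=\sum_{k\in I_A}(\hat\alpha_k-\alpha_k)F_{A,k}(\hat\alpha)\le C\nu.\tag{14}$$

For each $x$, apply Theorem 2 with $H=H(x,\alpha)$ and $V=\sum_k(\hat\alpha_k-\alpha_k)P_k$. The interpolation is gapped because $\mathcal K$ is convex. The quantity $\eta_j(x)$ is the maximum of $|r_A(x,\hat\alpha)|$ over at most $R^C$ strings, so (14) gives $\mathbb E_x\eta_j(x)\le R^C\sqrt\nu$. The weights in (3) sum to at most $CsR^D$. Jensen's inequality now gives, for all $|S|\le s$ simultaneously,

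$$\mathbb E_x\|\rho_S(x,\hat\alpha)-\rho_S(x,\alpha)\|_1\le R^C\nu^{1/4}+\epsilon/2.$$

Choosing $\nu=(\epsilon/(2R^C))^4$ proves the sample bound.

If there is a single input, use the functions $r_A$ themselves in place of the $F_{A,k}$. Then $\eta_j\le3\nu$, and $\nu=(\epsilon/(2R^C))^2$ suffices.

Step 1 costs $O(|\mathcal A|N)$ operations. Step 2 is a zero-sum game with bounded payoffs, in which one player chooses a function $\pm\hat F_{A,k}$ and the other chooses $\beta\in\mathcal K$. Run multiplicative weights for the first player against best responses of the second. After $O(\nu^{-2}\log|\mathcal A|)=O(N)$ rounds, the average best response is within $\nu$ of optimal [22]. Each round takes $O(|\mathcal A|)$ operations and one linear optimisation over $\mathcal K$. ∎

## IV. WHERE A QUANTUM-CLASSICAL SEPARATION REMAINS

Ref. [4] asks the learner to determine $\alpha$ itself. In a convex family with an inverse polynomial gap, the classical algorithm does this efficiently whenever any measurement on polynomially many copies can.

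**Corollary 1.** *In the setting of Problem 1, fix $\mathcal D$ and a norm on $\mathbb R^d$. Suppose that some procedure, of unlimited computational power, receives $m$ inputs from $\mathcal D$ and $m$ copies of the ground state at each. Suppose that, for every $\alpha\in\mathcal K$, it estimates $\alpha$ to within $\kappa$ with probability at least $2/3$. Then the algorithm of Theorem 1 achieves $\|\hat\alpha-\alpha\|\le2\kappa$ with probability at least $1-\delta$, using $\mathrm{poly}(n,m,1/\Delta,\log(1/\delta))$ examples, operations and linear optimisations.*

*Proof.* Take $s=n$ and $\epsilon=1/(2m^2)$, and fix an output $\hat\alpha$ satisfying (2). The procedure's output distributions under $\alpha$ and under $\hat\alpha$ differ in total variation by at most $m^2\epsilon/2=1/4$. Under $\alpha$, its output is therefore within $\kappa$ of $\alpha$ with probability at least $2/3$, and within $\kappa$ of $\hat\alpha$ with probability at least $5/12$. These probabilities sum to more than one, so the two events intersect. ∎

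This does not contradict the separation argued in Ref. [4]. Its training part uses scalar labels, and its inference part is unaffected by how $\alpha$ is learnt. The corollary shows that the training part cannot extend to shadow data in a convex gapped family.

The gap at the *intermediate* couplings is essential to this conclusion, as the following construction shows.

**Theorem 3.** *There is a family (1) with $D=d=2$ and $\mathcal K$ a line segment with the following properties. For every input, the ground state is unique except at one point of $\mathcal K$, and the gap is $\Omega(n^{-3})$ at both endpoints. When $\alpha$ is an endpoint, a polynomial-time quantum algorithm identifies it from the shadow data with probability at least $2/3$. No polynomial-time classical algorithm achieves (2) with $s=1$ and $\epsilon=1/2$, with probability at least $2/3$ for both endpoints and all $\mathcal D$, unless BPP = BQP.*

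*Proof.* An input $x$ describes a circuit $U_m\cdots U_1$, acting on the all-zero state, that outputs a sign $y=y(x)$ with probability at least $9/10$. Computing $y(x)$ is BQP-hard. We use the planar layout of Oliveira and Terhal [23], which has polynomial overhead. In this layout gates act on neighbouring qubits, each qubit meets $O(1)$ gates, and consecutive gates are a bounded distance apart. We may assume that every qubit meets a gate and that $U_m$ acts on the output qubit.

Place clock qubits $0,\dots,m$ along the sequence of gates. Let $c_t$ be the projector $|1\rangle\langle1|$ on clock qubit $t$, with $c_{m+1}=0$. Let $t(z)$ be the first gate acting on data qubit $z$. Define the Feynman–Kitaev Hamiltonian [24]

$$H_{\rm FK}=\sum_{t=1}^m(1-c_{t-1})c_t+\sum_z|1\rangle\langle1|_z\,(1-c_{t(z)})+\sum_{t=1}^mc_{t-1}(1-c_{t+1})\big(1-U_t\otimes|1\rangle\langle0|_t-U_t^\dagger\otimes|0\rangle\langle1|_t\big).$$

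All terms are positive semidefinite and commute with $c_0$. The span of the clock strings $1\cdots10\cdots0$ is invariant, and its complement has energy at least one. Within this span there are two sectors.

- For $c_0=0$, the clock is all zero and the energy counts the ones in the data.
- For $c_0=1$, conjugate by $U_t\cdots U_1$ at clock time $t$. On all-zero data this gives the Laplacian of the path $0,\dots,m$. On any other data string it gives at least that Laplacian plus the projector onto time $0$.

So each sector has one zero-energy state, respectively the all-zero state and the history state. All other eigenvalues are at least $\gamma=1/(Cm^2)$.

Set $\mu=\gamma/25$ and $\omega=\mu/(m+1)$. Take two disjoint copies of this system, labelled by $\sigma=\pm1$, with Hamiltonians

$$H_\sigma=H_{\rm FK}+\mu\,c_m\Pi_{-\sigma}+\omega\Big(\frac{\sigma\beta}2-\frac14\Big)c_0,\qquad\beta\in[-1,1].$$

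Here $\Pi_{-\sigma}$ projects the output qubit onto the sign $-\sigma$. After rescaling by a constant, $H_++H_-$ has the form (1) with couplings $(\beta,-\beta)$. We identify this segment with $[-1,1]$.

Let $p_\sigma$ be the probability that the circuit outputs $-\sigma$. Let $\omega\lambda_\sigma\geq0$ be the lowest eigenvalue of $H_{\rm FK}+\mu c_m\Pi_{-\sigma}$ in the sector $c_0=1$. The second eigenvalue is at least $\gamma$, and the history state has mean energy $\omega p_\sigma$ and variance at most $\mu\omega$. The variational principle and Temple's inequality give

$$p_\sigma\ge\lambda_\sigma\ge p_\sigma-\frac\mu{\gamma-\mu}=p_\sigma-\frac1{24}.$$

In copy $\sigma$, the lowest energy with $c_0=1$ minus the lowest energy with $c_0=0$ is

$$\omega\Big(\lambda_\sigma+\frac{\sigma\beta}2-\frac14\Big).$$

For $\sigma=-y$ this is at least $\omega/10$ for all $\beta$. For $\sigma=y$ it is at least $\omega/4$ at $\beta=y$, is at most $-3\omega/20$ whenever $y\beta\le0$, and vanishes at exactly one $\beta$. This proves the spectral claims. It also shows that the ground state at $\beta=y$ is the all-zero state, whereas for $y\beta\le0$ it has $c_0=1$ in copy $y$.

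A quantum learner computes $y(x)$ for a few training inputs. It then finds a snapshot in which clock qubit $0$ of copy $y(x)$ was measured in the $Z$ basis. It returns $y(x)$ if that qubit read $0$, and $-y(x)$ otherwise.

Now suppose that a classical learner exists. Given $x$, run it on repeated copies of this input, with classically generated snapshots of the all-zero state. These are exactly the data for $\alpha=y(x)$ and the point distribution at $x$. Any output with $y(x)\hat\alpha\le0$ has a one-qubit marginal orthogonal to the true one, which violates (2). Hence the sign of $\hat\alpha$ equals $y(x)$ with probability at least $2/3$, and BPP = BQP. ∎

---

[1] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, and J. Preskill, Science **377**, eabk3333 (2022).

[2] L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng, and J. Preskill, Nat. Commun. **15**, 895 (2024).

[3] M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi, and A. Gheorghiu, arXiv:2405.18489 (2024).

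[4] R. Bandyopadhyay, R. Molteni, N. A. McMahon, and V. Dunjko, *Quantum advantage in predicting ground state properties beyond constant gaps*.

[5] R. Molteni, S. C. Marshall, and V. Dunjko, *Quantum machine learning advantages beyond hardness of evaluation*, arXiv:2504.15964 (2025).

[6] R. Bandyopadhyay, R. Molteni, J. Eisert, V. Dunjko, and S. Jerbi, *Provable learning separation for predicting time-evolution of quantum many-body systems*, arXiv:2607.06472 (2026).

[7] X.-L. Qi and D. Ranard, Quantum **3**, 159 (2019); E. Chertkov and B. K. Clark, Phys. Rev. X **8**, 031029 (2018).

[8] E. Bairey, I. Arad, and N. H. Lindner, Phys. Rev. Lett. **122**, 020504 (2019).

[9] S. Senge, *LAIF: Autoresearch for the rest of us*, arXiv:2612.01141 (2026), Sec. 10.30.58.

[10] H.-Y. Huang, J. Preskill, and M. Soleimanifar, *Certifying almost all quantum states with few single-qubit measurements*, arXiv:2404.07281 (2024), App. J.3.

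[11] A. Bakshi, A. Liu, A. Moitra, and E. Tang, *Learning quantum Hamiltonians at any temperature in polynomial time*, STOC (2024).

[12] C.-F. Chen, A. Anshu, and Q. T. Nguyen, *Learning quantum Gibbs states locally and efficiently*, arXiv:2504.02706 (2025).

[13] T. Bergamaschi, *The stationarity test: a framework for learning quantum many-body systems from their thermal states*, arXiv:2610.01074 (2026).

[14] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[15] E. H. Lieb and D. W. Robinson, Commun. Math. Phys. **28**, 251 (1972).

[16] M. B. Hastings and T. Koma, Commun. Math. Phys. **265**, 781 (2006); B. Nachtergaele and R. Sims, Commun. Math. Phys. **265**, 119 (2006).

[17] M. B. Hastings and X.-G. Wen, Phys. Rev. B **72**, 045141 (2005).

[18] S. Bachmann, S. Michalakis, B. Nachtergaele, and R. Sims, Commun. Math. Phys. **309**, 835 (2012).

[19] M. B. Hastings, Phys. Rev. B **73**, 085115 (2006).

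[20] A. Kitaev, Ann. Phys. **321**, 2 (2006).

[21] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations* (Princeton University Press, 1982).

[22] Y. Freund and R. E. Schapire, Games Econ. Behav. **29**, 79 (1999).

[23] R. Oliveira and B. M. Terhal, Quantum Inf. Comput. **8**, 900 (2008).

[24] A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, *Classical and Quantum Computation* (American Mathematical Society, 2002).
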